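# Weak-to-Strong Generalization When Easy and Hard Features Are Mixed

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap points contain both an easy pattern and a hard pattern, and so let a weak model teach something it cannot see. Using them requires separating the two patterns, since a student that sees both can simply copy its teacher. We study this problem when the patterns are mixed by an unknown linear map. Let $\alpha$ be a lower bound on the probability that the hard pattern is absent, given the easy one. If absence is also the single most likely value of the hard pattern, by a constant factor, we recover the decomposition and detect overlap points in time $d^{O(1/\alpha)}$. No independence, orthogonality, margin or tail condition is needed. Conversely, statistical query algorithms need $d^{\Omega(1/\alpha)}$ resources to beat chance appreciably on hard-only points, and at overlap density one the task is impossible. The main tool is an algorithm for linear regression under any covariate distribution when most responses are corrupted. It returns $\lfloor1/\alpha\rfloor$ candidate values per input, which is optimal, and it has a noise-tolerant version.

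## 1 Introduction

Supervising a model more capable than its supervisor is useful only if the model learns the intended concept instead of the supervisor's behavior. Imitation is therefore a central difficulty in weak-to-strong generalization (Burns et al., 2023). If the student's representation contains everything the teacher uses, a copy of the teacher fits the weak labels perfectly.

Shin, Cooper and Sala (2025) locate the source of generalization in the data. The teacher labels *overlap points* using their easy pattern, and the student attaches these labels to their hard pattern. They note that real features do not arrive separated into easy and hard parts. Their overlap detector compares inner products, and its analysis assumes isotropic Gaussian data with orthogonal easy and hard means. They recommend acquiring data with as much overlap as possible.

We ask when the two patterns can be separated from the data alone. The answer depends on the **easy-only points**. Overlap points carry the supervision, but easy-only points reveal which part of the representation must be removed before that supervision is used. Nobody tells the learner which points these are.

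Suppose that the overlap density, conditional on the easy pattern, is at most $1-\alpha$. We obtain three results.

- **Unmixing.** Under an identifiability condition, the decomposition can be recovered in time $d^{O(1/\alpha)}$ for arbitrary, dependent patterns. Weak-to-strong learning then reduces to the case of a known decomposition.
- **The price of overlap.** Polynomially many samples suffice without a limit on computation, but statistical query algorithms require $d^{\Omega(1/\alpha)}$ resources. At overlap density one, no algorithm succeeds.
- **Regression with a corrupted majority.** The core of the algorithm learns a linear function whose value is observed correctly with probability only $\alpha$ at each input. To our knowledge, earlier efficient distribution-free algorithms for such input-dependent corruptions required $\alpha>1/2$.

## 2 Related Work

We discuss the closest results here. Appendix B credits the techniques we use.

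**Weak-to-Strong Generalization.** Existing guarantees use expansion and robustness (Lang et al., 2024), convexity (Charikar et al., 2024), or the training dynamics of particular networks (Oh et al., 2025; Awano and Suzuki, 2026). Oh et al. analyze overlap data with orthogonal signals. Co-training (Blum and Mitchell, 1998) takes the feature split as given, and Chen et al. (2011) learn a split heuristically. We give conditions under which an unknown, non-orthogonal split can be recovered, and determine the cost.

**Robust Regression.** Diakonikolas, Park and Tzamos (2021) solve our exact regression problem for $\alpha>1/2$. Chen et al. (2021) handle additive noise in that range. List-decodable regression allows small $\alpha$ but requires certifiably anti-concentrated covariates (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Those algorithms also tolerate corrupted covariates. We corrupt only responses and remove the distributional assumption.

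## 3 Overlap with an Unknown Decomposition

We first describe the model and then the algorithm.

### 3.1 The Mixed Overlap Model

**Setup.** The student's feature space is $\mathbb R^d=E\oplus H$, where $d\ge2$. The easy subspace $E$ and the hard subspace $H$ are unknown and need not be orthogonal. Write $x=x_E+x_H$. As in the basic model of Shin et al., an absent pattern is zero. A nonzero point is

- *hard-only* if $x_E=0$;
- *easy-only* if $x_H=0$;
- an *overlap point* otherwise.

Data have finite precision: their entries are integers of magnitude at most $2^L$.

**Assumptions and Notation.** Let $Q$ be the law of hard-only points. Let $P$ be the law of the other points, which we call *confident*. The overlap density is $\pi=P(x_H\ne0)$, and $\varepsilon_1$ is the weak model's error on overlap points.

> **Main assumptions**
>
> **(A1)** The weak model $f_{\rm weak}$ depends only on $x_E$ and abstains exactly on hard-only points. The learner can therefore sample $P$ and $Q$ separately.
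>
> **(A2)** On overlap points, $x_H$ has law $Q$. Whenever $x_H\neq0$, the true label is $g(x_H)\in\{\pm1\}$.
>
> **(A3)** For some $\alpha>0$, almost surely $P(x_H=0\mid x_E)\ge\alpha$.
>
> **(A4)** For some $\gamma\in(0,1]$, almost surely $P(x_H=0\mid x_E)\ge(1+\gamma)\max_{a\ne0}P(x_H=a\mid x_E)$.

The learner knows $\alpha$, $\gamma$ and $L$, and receives no true labels. Given (A3), condition (A4) holds with $\gamma=1$ whenever no single nonzero hard vector has conditional probability above $\alpha/2$. Beyond these conditions, both the presence and the value of the hard pattern may depend arbitrarily on the easy pattern.

### 3.2 Unmixing and Overlap Detection

Hard-only points reveal $H$. For a matrix $W$ with kernel $H$, the vector $e=Wx$ determines $x_E$ through an unknown linear map. The observation $x$ equals the value of this map precisely on easy-only points. Unmixing is thus a regression problem whose outliers are the overlap points.

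> **Algorithm 1: Unmixing and Overlap Detection**
>
> 1. Let $\hat H$ be the span of a sample from $Q$. Choose an integer matrix $W$ with kernel $\hat H$.
> 2. For confident $x$, set $e=Wx$ and $z=\langle c,x\rangle$, where $c_i=(2^{L+1}+1)^{i-1}$. The integer $z$ encodes $x$.
> 3. Use Algorithm 2 to learn a list $\Lambda(e)$ of at most $\lceil2/\alpha\rceil$ candidates for $\langle c,x_E\rangle$.
> 4. Discard samples with $z\notin\Lambda(e)$ and learn a shorter list. Repeat until one candidate remains.
> 5. Decode $x_E$ on fresh points. Let $\hat E$ be the span of the results, and return $\hat E,\hat H$.

Algorithm 2, given in Appendix C, rests on the following observation. Consider a distribution over candidate regression vectors $b$. At an input $e$, put $t=\langle b,e\rangle$, $v(t)=(1,t,\dots,t^k)^\top$ and $A=\mathbb E_b\,v(t)v(t)^\top$.

If $A$ is invertible, then $u(t)=A^{-1/2}v(t)$ is isotropic in $\mathbb R^{k+1}$. Whatever response $z$ is observed, the direction of $u(z)$ captures a $1/(k+1)$ share of $\mathbb E_b\|u(t)\|^2$. For the true vector, it captures an expected share of at least $\alpha$, because $z=t$ with that probability.

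When $\alpha>1/(k+1)$, this gives a linear inequality separating the current moments from the true ones. We apply such cuts until $A$ is nearly singular on most inputs. A near-null vector of $A$ is then a polynomial whose roots form the list.

## 4 Theoretical Analysis

We state the weak-to-strong guarantee, the regression results behind it, and the lower bounds. Proofs are in Appendix D. Running times count real arithmetic operations, with square roots, eigendecompositions and polynomial roots treated as polynomial-cost primitives.

### 4.1 Weak-to-Strong Generalization via Unmixing

**Theorem 4.1.** *Assume (A1)–(A4). With time and sample size $(dL)^{O(1/(\alpha\gamma))}\operatorname{poly}(1/\epsilon)$, Algorithm 1 returns subspaces such that, with probability at least $0.99$,*

$$\hat E\subseteq E,\qquad \hat H\subseteq H,\qquad P(x\in\hat E\oplus\hat H)\ge1-\epsilon .$$

*Without a limit on computation, $\operatorname{poly}(d,1/\alpha,1/\gamma,1/\epsilon)$ samples suffice for the same conclusion.*

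Every point of $\hat E\oplus\hat H$ is decomposed exactly. We can therefore identify overlap points, erase their easy components, and train on what remains.

**Corollary 4.2.** *Assume also that $\pi>0$. Each of the following is achievable with probability at least $0.9$.*

1. *If $g$ lies in a known class of VC dimension $V$, the student has hard-only error at most $2\varepsilon_1+\epsilon$. The cost is $(dL)^{O(1/(\alpha\gamma))}\operatorname{poly}(V,1/\pi,1/\epsilon)$ and one empirical risk minimization.*
2. *If $g$ is a halfspace, and weak errors on overlap points are independent of $x_H$ with $\varepsilon_1<1/2$, the student has hard-only error at most $\epsilon$. The time is $(dL)^{O(1/(\alpha\gamma))}\operatorname{poly}(1/\pi,1/\epsilon,1/(1-2\varepsilon_1))$.*

These bounds concern points on which the teacher makes no prediction. They hold even if the student's class contains the teacher.

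### 4.2 Guarantees for List Regression

Let $(e,z)$ have any distribution on $\mathbb R^d\times\mathbb R$, and let $t^*=\langle b^*,e\rangle$. Assume $\|e\|_\infty,|z|,\|b^*\|_\infty\le R$, where $R\ge2$. Only $\log R$ enters the running time.

**Theorem 4.3.** *Suppose $z$ is integer valued and $\Pr(z=t^*\mid e)\ge\alpha$ almost surely. Let $k\ge1$ satisfy $\theta:=\alpha-\frac1{k+1}>0$. With time and sample size*

$$\epsilon^{-1}d^{O(k)}\operatorname{poly}(\log R,1/\theta,\log(1/\delta)),$$

*one can learn, with probability $1-\delta$, a map $\Lambda$ with $|\Lambda(e)|\le k$ and $\Pr(t^*\in\Lambda(e))\ge1-\epsilon$. The same time bound applies to evaluating $\Lambda$.*

We may take $k=\lfloor1/\alpha\rfloor$. A uniform mixture of $k$ linear functions shows that no shorter list suffices.

It is essential to list *values at each input*. If $e$ is uniform on the standard basis and $z$ is an independent fair bit, all $2^d$ Boolean vectors are valid choices of $b^*$ with $\alpha=1/2$. No short list of vectors approximates them all.

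The method also tolerates additive noise, with an error that does not depend on $d$ or $R$.

**Theorem 4.4.** *Suppose $\Pr(|z-t^*|\le\sigma\mid e)\ge\alpha$ almost surely, where $0<\sigma\le1$. With time and sample size $d^{2^{O(1/\alpha)}}\operatorname{poly}(\log(R/\sigma),1/\epsilon,\log(1/\delta))$, one can learn, with probability $1-\delta$, lists of size $O(1/(\alpha^2\epsilon))$ such that*

$$\Pr\big(\operatorname{dist}(t^*,\Lambda(e))\le C_\alpha\sigma/\sqrt\epsilon\big)\ge1-\epsilon ,$$

*where $C_\alpha$ depends only on $\alpha$.*

### 4.3 The Price of High Overlap

The easy-only points and the gap in (A4) are both needed.

**Proposition 4.5.** *There are two instances satisfying (A1)–(A2), with $\pi=1$ and $\varepsilon_1=0$, such that every learner has expected hard-only error at least $1/2$ on one of them, regardless of sample size. The same holds with $\pi<1$ for instances that satisfy (A3), and (A4) with $\gamma=0$.*

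Before identifiability fails, the problem becomes computationally hard. A *statistical query* of tolerance $\tau$ returns the $P$-expectation of a chosen $[-1,1]$-valued function of $(x,f_{\rm weak}(x))$, up to an adversarial error $\tau$ (Kearns, 1998).

**Theorem 4.6.** *There is an absolute constant $c_0>0$ such that, whenever $d^{-c_0}\le\alpha\le c_0$, some family of instances has the following properties.*

1. *Every instance satisfies (A1)–(A4) with $\gamma=1$, $L=O(\log d)$, $\pi\ge0.99$ and $\varepsilon_1\le0.01$. The space $H$ is a fixed line, and $g=\pm\operatorname{sign}$.*
2. *Every algorithm making at most $d^{c_0/\alpha}$ queries of tolerance at least $d^{-c_0/\alpha}$ has expected hard-only error at least $0.49$ on some instance. This holds even if it knows $H$ and $Q$.*

On these instances Corollary 4.2 achieves error $0.03$ in time $d^{O(1/\alpha)}$, so the exponents agree up to a constant factor. The hard concept is a single unknown bit. All the difficulty lies in separating it from the easy pattern.

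This changes the objective for data selection. A rule that maximizes overlap density prefers the sources of Theorem 4.6 and Proposition 4.5 to tractable ones. In contrast, mix one part of any source with two parts of easy-only data having the same law of $x_E$. The overlap density falls by a factor of three, but the mixture has $\alpha\ge2/3$ and $\gamma=1$, so it can be unmixed in fixed polynomial time.

## 5 Conclusion

The overlap mechanism can be made to work without a known feature decomposition or a parametric data model. It needs overlap points to transfer labels and easy-only points to expose the decomposition. A shortage of the former has polynomial cost, while a shortage of the latter enters the exponent.

Several limits remain. The end-to-end guarantee treats absent patterns as exactly zero; we prove noise tolerance only for the regression step, and with a larger exponent. The computational lower bound concerns statistical queries, whereas our algorithm also inspects individual samples. The results are theoretical, and we have run no experiments.

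# Appendix

Appendix A collects notation and Appendix B discusses further related work. Appendix C specifies the regression algorithm. Appendix D contains the proofs.

## A Glossary

| Symbol | Meaning |
|---|---|
| $E,H$ | Easy and hard subspaces |
| $P,Q$ | Laws of confident and hard-only points |
| $\pi,\alpha,\gamma$ | Overlap density, easy-only lower bound, mode gap |
| $t^*,\Lambda(e)$ | True regression value and candidate list |
| $T,T^*$ | Candidate and true moment vectors |
| $A_T(e),A_*(e)$ | Their moment matrices at input $e$ |
| $m,N$ | Size of a moment matrix and length of a moment vector |

## B Extended Related Work

**Subspace Recovery and Oblivious Outliers.** Hardt and Moitra (2013) recover a subspace $E$ containing more than a $\dim E/d$ fraction of the data, under a general position condition. Our cut applies their dimension-counting obstruction separately at each input, to a line on the moment curve. Bakshi and Kothari (2021) allow smaller fractions under distributional assumptions on the inliers. Regression with a corrupted majority is also tractable when the corruptions are independent of the covariates (d'Orsi et al., 2021).

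**Techniques.** Moment relaxations are standard in list-decodable estimation, and $v(t)^\top A^{-1}v(z)$ is the Christoffel–Darboux kernel (see Lasserre and Pauwels, 2019). Obtaining a list from polynomial roots recalls Sudan (1997). Prediction with a list at each input is studied by Charikar and Pabbaraju (2023). Cohen (1997) learns from noisy labels with the ellipsoid method. Our lower bound hides a moment-matching function in a small set of coordinates, following Dachman-Soled et al. (2015). Diakonikolas, Kane, Pensia, Pittas and Stewart (2021) prove a related $d^{\operatorname{poly}(1/\alpha)}$ lower bound for list-decodable regression.

## C Algorithm Details

In this section and in D.1, assume $\Pr(|z-t^*|\le\sigma\mid e)\ge\alpha$, with $0<\sigma\le1$.

**Moments.** Fix $m\ge2$ and put $v(t)=(1,t,\dots,t^{m-1})^\top$. We identify a polynomial of degree less than $m$ with its coefficient vector. Let $U$ be uniform on $[-1,1]$. For a linear functional $T$ on polynomials in $b\in\mathbb R^d$ of degree at most $2m-2$, define the Hankel matrix

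$$A_T(e)_{ij}=T\big(b\mapsto\mathbb E_U(\langle b,e\rangle+\sigma U)^{i+j}\big),\qquad 0\le i,j<m .$$

Candidates satisfy $T(1)=1$, so $A_T(e)_{00}=1$. We identify them with their values on the $N=\binom{d+2m-2}{d}-1$ nonconstant monomials. Directions $S$ in this space satisfy $S(1)=0$. Let $T^*$ be evaluation at $b^*$. Its matrix is

$$A_*(e)=\mathbb E_U\,v(t^*+\sigma U)v(t^*+\sigma U)^\top\succ0 .$$

**Certificates.** Fix $0<\eta\le\alpha/8$. A *certificate* for $A\succ0$ consists of positive semidefinite matrices $G$ and $(G_z)_{|z|\le R}$ such that

$$\operatorname{tr}(GA)=1,\qquad \operatorname{tr}(G_zA)\le\alpha-4\eta,\qquad v(t)^\top(G_z-G)v(t)\ge0\ \text{ if }|t-z|\le2\sigma. \tag{1}$$

A *rule* takes a positive definite Hankel matrix with $A_{00}=1$. In polynomial time, it either supplies a certificate, with $G_z$ computable from $z$, or declares the matrix *resolved*. We give two rules in D.2 and D.3.

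**Cuts.** We use the shallow-cut ellipsoid step (Grötschel et al., 1988, §3.3). Let $\mathcal E\subset\mathbb R^N$ be an ellipsoid with center $T$. Let $f$ be a nonconstant affine function, and put $w=\max_{\mathcal E}f-f(T)$. In polynomial time one can find an ellipsoid that contains

$$\{T'\in\mathcal E:f(T')\ge f(T)-w/(2N)\} \tag{2}$$

and has volume at most $e^{-\Omega(1/N)}\operatorname{vol}\mathcal E$.

> **Algorithm 2: List Regression**
>
> Start with the ball of radius $1+\sqrt N R^{2m}$ about the origin, and run $J$ rounds. The values of $J$ and $n_0$ are set in D.1.
>
> In each round, write $\mathcal E=\{T+\sum_ju_jS_j:\|u\|_2\le1\}$. Call $e$ *tame* if $A_T(e)\pm A_{S_j}(e)/(2N)\succ0$ for all $j$. A tame input is *open* if the rule supplies a certificate for $A_T(e)$. Draw $\lceil2n_0/\epsilon\rceil$ fresh samples.
>
> 1. If some sampled $e$ is not tame, find $j$ and $q\ne0$ with $q^\top A_T(e)q\le|q^\top A_{S_j}(e)q|/(2N)$. Put $f(T')=q^\top A_{T'}(e)q$.
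> 2. Otherwise, if at least $n_0$ samples are open, let $f(T')$ be the average of $\operatorname{tr}\big((G_z-(\alpha-2\eta)G)A_{T'}(e)\big)$ over the first $n_0$ of them.
> 3. Otherwise, record $T$. Let $f(T')$ be the sample average of $\operatorname{tr}(A_T(e)^{-1}A_{T'}(e))$.
>
> If $f$ is constant, halt. Otherwise apply the cut (2). At the end, return the recorded centers.

## D Theory Details

### D.1 Analysis of Algorithm 2

Call $e$ *$\Gamma$-good for $T$* if $A_T(e)$ is positive definite and resolved, and $A_*(e)\preceq\Gamma A_T(e)$.

**Lemma D.1.** *Algorithm 2 runs in time $\epsilon^{-1}\operatorname{poly}(N,\log(R/\sigma),1/\eta,\log(1/\delta))$. With probability $1-\delta$ it records at least one center, and:*

1. *For the first recorded center, $e$ is $3N^2$-good with probability at least $1-2\epsilon$.*
2. *For some recorded center, $e$ is $(2m+2)/\epsilon$-good with probability at least $1-3\epsilon$.*

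**Proof.** *A ball of solutions.* A triangular change of basis gives

$$\det A_*(e)=\sigma^{m(m-1)}\det\mathbb E\,v(U)v(U)^\top .$$

The last determinant is a positive rational with $\operatorname{poly}(m)$ bits. Also $\operatorname{tr}A_*(e)\le m(dR^2+1)^{2m}$. Together these bound the least eigenvalue of $A_*(e)$ from below.

Since $\|A_S(e)\|\le m(dR+1)^{2m}\|S\|_2$, there is a ball $\mathcal B$ about $T^*$, of radius $\exp(-\operatorname{poly}(m)\log(dR/(\sigma\eta)))\le1$, on which

$$(1-\eta)A_*(e)\preceq A_{T'}(e)\preceq(1+\eta)A_*(e)\quad\text{for all }e. \tag{3}$$

The initial ellipsoid contains $\mathcal B$. Choose $J$, of polynomial size, so that $J$ cuts reduce the volume below that of $\mathcal B$.

*Sampling.* For tame $e$ we have $-2NA_T(e)\preceq A_{S_j}(e)\preceq2NA_T(e)$. Hence

$$A_{T'}(e)\preceq3N^2A_T(e)\quad\text{for all }T'\in\mathcal E. \tag{4}$$

It also follows that each function averaged in steps 2 and 3 is affine in $u$, with coefficients of magnitude $O(N^2)$.

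Take $n_0=CN^6\eta^{-2}\log(NJ/\delta)$ for a large constant $C$. Hoeffding and Chernoff bounds show that, with probability $1-\delta$, the following hold in every round.

- In step 2, $f$ is within $\eta$ of its expectation conditional on $e$ being open, uniformly on $\mathcal E$.
- In step 3, $f$ is within $1$ of $\mathbb E[\mathbf 1_{\rm tame}\operatorname{tr}(A_T^{-1}A_{T'})]$, uniformly on $\mathcal E$.
- If step 3 occurs, the non-tame inputs and the open inputs each have probability at most $\epsilon$.

For the first assertion, apply Hoeffding's inequality to the first $n_0$ open samples of an infinite i.i.d. stream. Assume from now on that all three assertions hold.

*Steps 1 and 2 preserve $\mathcal B$.* Suppose $\mathcal B\subseteq\mathcal E$. In step 1, $f(T)\le w/(2N)$, whereas $f>0$ on $\mathcal B$ by (3). So $f$ is nonconstant and (2) contains $\mathcal B$.

For step 2, fix an open $e$. If $|z-t^*|\le\sigma$, then (1) gives $\operatorname{tr}(G_zA_*)\ge\operatorname{tr}(GA_*)$. For every other $z$, we have $\operatorname{tr}(G_zA_*)\ge0$. By (3), every $T'\in\mathcal B$ therefore satisfies

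$$\mathbb E[\operatorname{tr}(G_zA_{T'})\mid e]\ \ge\ \alpha\frac{1-\eta}{1+\eta}\operatorname{tr}(GA_{T'})\ \ge\ (\alpha-2\eta)\operatorname{tr}(GA_{T'}).$$

Being open depends only on $e$, so $f\ge-\eta$ on $\mathcal B$. By (1), $f(T)\le-2\eta$. Again $f$ is nonconstant and the cut preserves $\mathcal B$.

*Conclusion.* By the choice of $J$, step 3 occurs. The first time it does, $T^*\in\mathcal E$, and (4) proves part 1.

Now consider the first round that halts or loses a point of $\mathcal B$. It uses step 3, where $f(T)=m$. So some $T'\in\mathcal B$ has $f(T')\le m$. By (3),

$$\mathbb E[\mathbf 1_{\rm tame}\operatorname{tr}(A_T^{-1}A_*)]\le2(m+1).$$

Since $A_*\preceq\operatorname{tr}(A_T^{-1}A_*)A_T$, Markov's inequality proves part 2. ∎

### D.2 Proof of Theorem 4.3

Set $m=k+1$, $\eta=\theta/8$ and $\lambda=(4R+9)^{-2k}/(4N^2)$. Choose $\sigma$ by $16\sigma^2m^4(R+2)^{2m}=\lambda\theta$. In particular $\sigma<1/4$.

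**The rule.** Declare $A$ resolved if $\lambda_{\min}(A)<\lambda$. Otherwise use

$$G=\frac{A^{-1}}m,\qquad G_z=\frac{1+\theta/2}{m}\cdot\frac{A^{-1}v(z)v(z)^\top A^{-1}}{v(z)^\top A^{-1}v(z)} .$$

Then $\operatorname{tr}(GA)=1$ and $\operatorname{tr}(G_zA)=(1+\theta/2)/m\le\alpha-4\eta$.

Put $u(t)=A^{-1/2}v(t)$. Since $A_{00}=1$, Cauchy–Schwarz gives $\|u(z)\|\ge1$. For $|t-z|\le2\sigma$, the angle $\phi$ between $u(t)$ and $u(z)$ therefore satisfies

$$\sin^2\phi\le\|u(t)-u(z)\|^2\le\frac{4\sigma^2m^4(R+2)^{2m}}{\lambda}=\frac\theta4 .$$

The ratio of $v(t)^\top G_zv(t)$ to $v(t)^\top Gv(t)$ is $(1+\theta/2)\cos^2\phi\ge1$. This verifies (1).

**The list.** Let $T$ be the first recorded center. If $A_T(e)$ is positive definite and resolved, take a unit vector $q$ with $q^\top A_T(e)q<\lambda$. Let $\Lambda(e)$ consist of the integers nearest to the real parts of the at most $k$ roots of $q$. In all other cases return the empty list.

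Suppose $e$ is $3N^2$-good. Then $q^\top A_*(e)q<(4R+9)^{-2k}$, so some $t$ within $\sigma$ of $t^*$ has $|q(t)|<(4R+9)^{-k}$. The value $t^*$ is an integer of magnitude at most $R$, since it equals $z$ with positive conditional probability.

Write $q(t)=a\prod_i(t-r_i)$. If every root were at distance at least $1/4$ from $t$, then $1+|r_i|\le(4R+9)|t-r_i|$ for all $i$. This would give

$$1\le\|q\|_1\le|a|\prod_i(1+|r_i|)\le(4R+9)^k|q(t)|<1 .$$

So some root is at distance less than $1/2$ from $t^*$, and $t^*\in\Lambda(e)$. Apply Lemma D.1 with $\epsilon/2$, noting that $N=d^{O(k)}$. ∎

### D.3 Proof of Theorem 4.4

Set $\kappa=\lceil7/\alpha\rceil$, $m=2^\kappa$ and $\eta=\alpha/8$. By Gauss quadrature, a positive definite Hankel matrix can be written as

$$A=\sum_{j=1}^m w_jv(x_j)v(x_j)^\top$$

with distinct real nodes $x_j$ and positive weights. The moment of order $2m-1$, which $A$ does not specify, may be set to zero. The weights sum to $A_{00}=1$.

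**The rule.** Choose a maximal set of nodes with pairwise distances greater than $20\sigma$. If it has fewer than $\kappa$ elements, declare $A$ resolved and use this set as the list.

Otherwise let $I$ index $\kappa$ of its elements. Let $\ell_j$ be the Lagrange polynomials of all $m$ nodes, and put $u_j=\ell_j/\sqrt{w_j}$. These polynomials are orthonormal for $A$. They have the form $u_j(t)=\beta_j\Pi(t)/(t-x_j)$, where $\Pi(t)=\prod_i(t-x_i)$ and $\beta_j\ne0$.

Given $z$, let $j_0\in I$ index a nearest node, and put $I'=I\setminus\{j_0\}$. Then $|z-x_j|>10\sigma$ for $j\in I'$. Put $a=(\beta_j/(z-x_j))_{j\in I'}$. Define $G$ and $G_z$ by the sums of squares

$$\frac1\kappa\sum_{j\in I}u_j^2\qquad\text{and}\qquad\frac1\kappa\Big[u_{j_0}^2+\frac9{4\|a\|^2}\Big(\sum_{j\in I'}a_ju_j\Big)^2\Big].$$

Their traces against $A$ are $1$ and $13/(4\kappa)\le\alpha/2$.

If $|t-z|\le2\sigma$ and $j\in I'$, then $u_j(t)=\Pi(t)a_js_j$ with $s_j\in[5/6,5/4]$. Therefore

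$$\frac9{4\|a\|^2}\Big(\sum_{j\in I'}a_ju_j(t)\Big)^2\ge\frac{25}{16}\Pi(t)^2\|a\|^2\ge\sum_{j\in I'}u_j(t)^2 .$$

This verifies (1).

**Accuracy.** Let $e$ be $\Gamma$-good, with list $c_1,\dots,c_s$, where $s<\kappa$. Order the list so that $r_i=|t^*-c_i|$ is nondecreasing. We claim that

$$r_1\le20\cdot6^m\sqrt\Gamma\,\sigma. \tag{5}$$

We may assume $r_1\ge20\sigma$. The polynomial

$$p(t)=\prod_{i=1}^s\Big(\frac{t-c_i}{t^*-c_i}\Big)^{2^{i-1}}$$

has degree less than $m$, and $|p|\ge2^{-m}$ within distance $\sigma$ of $t^*$.

Every node $x$ lies within $20\sigma$ of some $c_j$. At this node, the $i$th ratio in the product has magnitude at most $3$ for $i>j$, at most $3r_j/r_1$ for $i<j$, and at most $20\sigma/r_j$ for $i=j$. Hence

$$|p(x)|\le3^m(r_j/r_1)^{2^{j-1}-1}(20\sigma/r_j)^{2^{j-1}}\le3^m\cdot20\sigma/r_1 .$$

Now $p^\top A_*p\le\Gamma p^\top Ap$ gives $4^{-m}\le\Gamma9^m(20\sigma/r_1)^2$, which proves (5).

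**Combining the recorded centers.** Let $\rho$ be the right side of (5) with $\Gamma=(2m+2)/\epsilon$. By Lemma D.1, some recorded list $\Lambda_{j^*}(e)$ comes within $\rho$ of $t^*$ with probability at least $1-3\epsilon$.

Say that a list *covers* $(e,z)$ if it comes within $\rho+\sigma$ of $z$. Start with the empty list $\Lambda$. Using fresh samples, estimate to within $\alpha\epsilon$ the additional probability covered by each recorded list. Add a list to $\Lambda$ if its estimate is at least $2\alpha\epsilon$, and repeat.

There are at most $1/(\alpha\epsilon)$ additions, so $|\Lambda(e)|\le\kappa/(\alpha\epsilon)$. At the end, $\Lambda_{j^*}$ covers additional probability at most $3\alpha\epsilon$.

Suppose $\Lambda_{j^*}(e)$ comes within $\rho$ of $t^*$, but $\Lambda(e)$ does not come within $\rho+2\sigma$. Then every $z$ with $|z-t^*|\le\sigma$ is covered by $\Lambda_{j^*}$ and not by $\Lambda$. Such inputs therefore have probability at most $3\epsilon$. The total failure probability is at most $6\epsilon$, and rescaling $\epsilon$ completes the proof. ∎

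### D.4 Proofs of Theorem 4.1 and Corollary 4.2

**Lemma D.2.** *In the setting of Theorem 4.3, let $\log R=\operatorname{poly}(d,L)$. Suppose also that $\Pr(z=t^*\mid e)\ge(1+\gamma)\Pr(z=a\mid e)$ for all $a\ne t^*$. In time $(dL)^{O(1/(\alpha\gamma))}/\epsilon$ one can learn, with probability $0.999$, a function $\hat t$ with $\Pr(\hat t(e)\ne t^*)\le\epsilon$.*

**Proof.** Put $k_0=\lceil2/\alpha\rceil$ and $k_i=\lfloor k_{i-1}/(1+\gamma/4)\rfloor$, stopping at $k_s=1$. Then

$$s\le k_0,\qquad s=O(\gamma^{-1}\log k_0),\qquad \sum_ik_i\le5k_0/\gamma .$$

We construct lists $\Lambda_i$ of size at most $k_i$ that miss $t^*$ with probability at most $\epsilon_i$, where $\epsilon_s=\epsilon$. Let $\delta$ be a sufficiently small constant divided by $s+1$. Theorem 4.3 supplies $\Lambda_0$.

Given $\Lambda_{i-1}$, write $k=k_{i-1}\ge2$ and accept only samples with $z\in\Lambda_{i-1}(e)$. If $\epsilon_{i-1}\le1/2$, the acceptance probability is at least $\alpha/2$.

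Let $P_i$ be the law conditional on both acceptance and $t^*\in\Lambda_{i-1}(e)$. Its total variation distance from the accepted law is at most $2\epsilon_{i-1}/\alpha$. Under $P_i$, the conditional probability of $z=t^*$ is at least $(1+\gamma)/(k+\gamma)$. Moreover,

$$\frac{1+\gamma}{k+\gamma}-\frac1{k_i+1}\ \ge\ \frac{1+\gamma}{k+\gamma}-\frac{1+\gamma/4}{k}\ =\ \frac{\gamma(3k-4-\gamma)}{4k(k+\gamma)}\ \ge\ \frac{\gamma}{6k^2}.$$

So Theorem 4.3 applies to $P_i$ with list size $k_i$. With accuracy $\alpha\epsilon_i/2$, it uses $n_i=\epsilon_i^{-1}d^{O(k_i)}\operatorname{poly}(L,1/\alpha,1/\gamma)$ samples.

Define the accuracies backwards by $\epsilon_{i-1}=\min\{\epsilon_i/2,\ \alpha\delta/(2n_i)\}$. Then $n_i$ accepted samples can be coupled to samples of $P_i$, except with probability $\delta$. Drawing $O(n_i/(\alpha\delta))$ samples yields enough accepted ones, again except with probability $\delta$.

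Every set $F$ of inputs satisfies $\Pr(F)\le\epsilon_{i-1}+P_i(F)/\alpha$. Hence the new list misses $t^*$ with probability at most $\epsilon_i$. The total cost is

$$\epsilon^{-1}d^{O(\sum_i k_i)}\operatorname{poly}(L,1/\alpha,1/\gamma)^{s+1}=\epsilon^{-1}(dL)^{O(1/(\alpha\gamma))}.\qquad∎$$

**Proof of Theorem 4.1.** The span of $n$ i.i.d. vectors in $\mathbb R^d$ misses a fresh vector with probability at most $d/(n+1)$. Indeed, among $n+1$ vectors, at most $d$ lie outside the span of the others.

*Reduction to regression.* Fix $\hat H\subseteq H$, spanned by samples from $Q$. We can choose $W$ with entries of $\operatorname{poly}(d,L)$ bits. By (A3), each possible value of $x_E$ is itself a possible data point, so it is an integer vector in $[-2^L,2^L]^d$.

Let $P'$ be obtained from $P$ by setting $x_H$ to zero whenever $x_H\notin\hat H$. This preserves (A3), (A4) and the law of $x_E$.

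Under $P'$ we have $e=Wx_E$, and $W$ is injective on $E$. Thus the linear system $\langle b^*,Wx_E\rangle=\langle c,x_E\rangle$, over all possible values of $x_E$, is consistent. By Cramer's rule it has a solution of magnitude $2^{\operatorname{poly}(d,L)}$.

The encoding $x\mapsto\langle c,x\rangle$ is injective on the integer cube. So (A3) and (A4) give the hypotheses of Lemma D.2, and $t^*$ encodes $x_E$.

*Recovering the subspaces.* Let $C$ be a large constant and $n=\lceil Cd/\epsilon\rceil$. Apply Lemma D.2 with accuracy $1/(Cn)$ and decode $n$ fresh points. Except with probability $0.001+O(1/C)$, all are decoded correctly, and their span $\hat E\subseteq E$ contains $x_E$ with probability at least $1-\epsilon/2$.

Let $n'\ge n$ bound the total number of confident samples used. This bound does not depend on $\hat H$. Form $\hat H$ from $Cdn'$ hard-only samples. By (A2), except with probability $1/C$, none of the $n'$ samples changes on passing from $P$ to $P'$. By Markov's inequality, $P(x_H\notin\hat H)\le\epsilon/2$ except with probability $O(1/C)$. A union bound proves the first assertion.

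*Unlimited computation.* Replace Lemma D.2 by a search for the $b$ that fits the most samples exactly. The sets $\{z=\langle b,e\rangle\}$ have VC dimension $O(d)$, and

$$\Pr(z=t^*)-\Pr(z=\langle b,e\rangle)\ge\frac{\alpha\gamma}2\Pr(\langle b,e\rangle\ne t^*).$$

Uniform convergence gives accuracy $\epsilon'$ from $O(d/(\alpha\gamma\epsilon')^2)$ samples. The rest of the proof is unchanged. ∎

**Proof of Corollary 4.2.** Suppose the final learner needs $n$ examples. Run Algorithm 1 with accuracy a sufficiently small constant times $\pi/n$, and draw $O(n/\pi)$ confident points. With probability at least $0.95$, all are decomposed exactly and at least $n$ are overlap points. This simulates $n$ i.i.d. pairs $(x_H,f_{\rm weak}(x))$ with marginal $Q$ and label error $\varepsilon_1$.

For part 1, take $n=O((V+1)/\epsilon^2)$. The empirical risk minimizer disagrees with the weak labels with probability at most $\varepsilon_1+\epsilon$, and hence with $g$ with probability at most $2\varepsilon_1+\epsilon$.

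For part 2, use the theorem of Blum et al. (1998): under any distribution on $L$-bit inputs, halfspaces with independent label noise of rate $\varepsilon_1<1/2$ are learnable to error $\epsilon$ in time $\operatorname{poly}(d,L,1/\epsilon,1/(1-2\varepsilon_1))$. ∎

### D.5 Proof of Proposition 4.5

Work in $\mathbb R^2$ with $H=\operatorname{span}\{(0,1)\}$, and fix $M\ge2$. A confident point is $x=w(1,j)$, where $w$ is a uniform sign and $j$ is independent and uniform on $\{1,\dots,M-1\}$. Its weak and true labels are both $w$.

- In the first instance, $E=\operatorname{span}\{(1,0)\}$. Then $x_H=(0,wj)$, and $g$ is the sign of the second coordinate.
- In the second instance, $E=\operatorname{span}\{(1,M)\}$. Then $x_H=(0,-w(M-j))$, and $g$ is minus that sign.

Since $j$ and $M-j$ have the same law, the instances have the same $Q$. All observations have identical distributions, but the hard-only labels are opposite. The two expected errors of any learner therefore sum to one.

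For the second assertion, take $j$ uniform on $\{0,\dots,M\}$. Then $\alpha=1/(M+1)$ and $\gamma=0$ in both instances. ∎

### D.6 Proof of Theorem 4.6

Assume $d^{-1/12}\le\alpha\le1/700$. Set

$$D=\lfloor1/(700\alpha)\rfloor,\qquad \ell=64D^2(D+1),\qquad r=4\ell^2 .$$

Then $r\le\sqrt d/5$. Let $\mu$ be the $\operatorname{Bin}(r,1/2)$ law. Let $\mathcal P$ be the space of polynomials of degree at most $D$, with the $L^1(\mu)$ norm.

**Lemma D.3.** *For $0\le j\le r$ there are functions $\psi_j$, orthogonal to $\mathcal P$ under $\mu$, and numbers $\omega_j$ such that*

$$|\psi_j(t)-\mathbf 1\{t=j\}|\le\omega_j,\qquad\mu(j)\le\omega_j\le\tfrac14,\qquad\sum_j\omega_j=D+1 .$$

**Proof.** Auerbach's lemma gives a basis $p_0,\dots,p_D$ of unit vectors in $\mathcal P$ whose dual functionals have norm one. By Hahn–Banach, these functionals are represented by functions $f_i$ with $|f_i|\le1$. Thus $p=\sum_i\mathbb E_\mu[f_ip]\,p_i$ for all $p\in\mathcal P$. Put

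$$\psi_j(t)=\mathbf 1\{t=j\}-\mu(j)\sum_ip_i(j)f_i(t),\qquad\omega_j=\mu(j)\sum_i|p_i(j)| .$$

Orthogonality, the first inequality and the sum follow directly. Expanding $p=1$ gives $\omega_j\ge\mu(j)$.

It remains to show $\omega_j\le1/4$. By symmetry, let $j\ge r/2$. For $0\le i\le\ell$,

$$\mu(r/2-i)/\mu(r/2)\ge1-2i^2/r\ge1/2 .$$

Hence $\mu\ge\mu(j)/2$ at all integers in $[j-\ell,j]$.

Let $p\in\mathcal P$, and let $M_p$ be the maximum of $|p|$ on this real interval. Markov's polynomial inequality gives $|p'|\le2D^2M_p/\ell$ there. So $|p|\ge M_p/2$ on a subinterval of length $\ell/(4D^2)=16(D+1)$. It follows that $\|p\|_{L^1(\mu)}\ge4(D+1)\mu(j)|p(j)|$. Apply this to each $p_i$ and sum. ∎

**The instances.** Put $M=\lceil2/\alpha\rceil$ and $B=M+r+1$. An instance is indexed by a set $S\subseteq[d-2]$ of size $r$ and a sign $\xi$.

A confident point is $x=(w,u,z)$, where $w\in\{\pm1\}$ and $u\in\{0,1\}^{d-2}$ are independent and uniform. Its weak label is $w$. Write $t=\sum_{i\in S}u_i$. Given $(w,u)$, draw $z$ from three disjoint groups:

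1. $z=-\xi wB+j$ with probability $\alpha(\omega_j+\psi_j(t))$, for $0\le j\le r$;
2. $z=\xi wB+j$ with probability $\alpha\omega_j$, for $0\le j\le r$;
3. with the remaining probability, $z$ is uniform on $\{1,\dots,M\}$.

These probabilities are nonnegative, and the first two groups have total mass at most $\alpha(3D+4)\le0.01$.

Let $H$ be the last coordinate axis, and let $E=\{z=\sum_{i\in S}u_i-\xi Bw\}$. The hard coordinate is $h=z-t+\xi wB$. The true label is $\xi\operatorname{sign}(h)$ when $h\ne0$, and $w$ otherwise. Define $Q$ as the law of $x_H$ on overlap points. Since $\xi w$ is uniform, $Q$ does not depend on $(S,\xi)$.

By Lemma D.3, the value $h=0$ has conditional probability at least $\alpha$, and every other value has conditional probability at most $\alpha/2$. So (A1)–(A4) hold with $\gamma=1$, and $\pi\ge0.99$.

In the last two groups, $h$ has sign $\xi w$, so the weak label is correct. Thus $\varepsilon_1\le2\alpha(D+1)/0.99\le0.01$.

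**Orthogonality.** Let $P_0$ have the same law of $(w,u)$, with $z$ independent of them. Give each value $\pm B+j$ probability $\alpha\omega_j$, and spread the remainder uniformly on $\{1,\dots,M\}$.

Put $\varphi_{S,\xi}=dP_{S,\xi}/dP_0-1$. On the three groups it equals, respectively,

$$\frac{\psi_j(t)}{\omega_j},\qquad0,\qquad-\frac{\alpha\sum_j\psi_j(t)}{1-2\alpha(D+1)} .$$

Since $\mathbb E_\mu\psi_j^2\le2\mu(j)+2\omega_j^2$ and $\omega_j\ge\mu(j)$,

$$\|\varphi_{S,\xi}\|_{L^2(P_0)}^2\le2\alpha(r+1)+2\alpha(D+1)+1\le r .$$

The conditional expectation, given $t$, of a parity of at most $D$ coordinates of $u$ lies in $\mathcal P$. So, for fixed $(w,z)$, the Fourier expansion of $\varphi_{S,\xi}$ involves only subsets of $S$ of size greater than $D$. Consequently $\varphi_{S,\xi}$ and $\varphi_{S',\xi}$ are orthogonal whenever $|S\cap S'|\le D$.

Choose a prime $p\in[\sqrt d,2\sqrt d]$, so that $r\le p$ and $rp\le d-2$. Consider the graphs of polynomials of degree at most $D$ over $\mathbb F_p$, restricted to $r$ fixed arguments. They form $p^{D+1}$ sets of size $r$ in a universe of size $rp$, with pairwise intersections of size at most $D$. Our family uses these sets and both signs.

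**Counting queries.** Fix $\xi$. By Bessel's inequality, the expectation of a query differs from its $P_0$-expectation by more than $\tau$ for at most $r/\tau^2$ sets $S$.

Fix the algorithm's randomness and answer all its queries according to $P_0$. Suppose that their number and $1/\tau$ are both at most $d^{D/8}$. These answers are then valid for all but a fraction

$$\frac{d^{3D/8}\,r}{p^{D+1}}\le d^{-D/8}\le0.01$$

of the instances.

The classifier produced from these answers has hard-only error exactly $1/2$ on average over $\xi$. Hence the algorithm's average error over the family is at least $0.49$. Averaging over its randomness gives an instance with expected error at least $0.49$. Since $D\ge1/(1400\alpha)$, the theorem holds with $c_0=1/11200$. ∎
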